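\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\let\phi\varphi
\newcommand{\nec}[2]{[\,#1\,]#2}
\newcommand{\Prop}[1]{[\![#1]\!]}
\newcommand{\pf}[2]{#1\,{:}\,#2}
\newcommand{\pr}[3]{#1\mathrel{r_{#3}}#2}
\newcommand{\lif}{\mathbin{\supset}}
\newcommand{\alt}{\ \ \big|\ \ }
\newcommand{\CK}{\textbf{CK}}
\newcommand{\Ck}{\textbf{Ck}}
\newcommand{\VC}{\textbf{VC}}
\newcommand{\Vc}{\textbf{Vc}}

\title{A Direct Completeness Proof for Zach's Tableaux for the
  Conditional Logics \CK{} and \VC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Zach's tableau calculi for Chellas's \CK{} and Lewis's \VC{} are
  sound and strongly complete for Segerberg's semantics. We give a
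  short, self-contained proof which reads a countermodel off an open
  branch and uses no axiomatic system. It also shows that both calculi
  are complete without cut, although the one for \VC{} remains
  non-analytic.
\end{abstract}

\section{Introduction}

In the semantics of \citet{Chellas1975} and \citet{Segerberg1989}, a
conditional $\nec\phi\psi$ is a necessity statement whose accessibility
relation depends on the proposition expressed by~$\phi$. The logic of
all such models is~\CK, and six conditions on the relations yield the
logic \VC{} of \citet{Lewis1973}. If the relation depends on the
formula~$\phi$ itself, we get a weaker logic~\Ck, for which
\citet{Priest2008} has a tableau calculus. \citet{Zach2018} extended
that calculus by cut, a rule ea for equivalent antecedents, and one
rule for each of the six conditions. His main result is that the
extensions are sound and strongly complete for \CK{} and~\VC.

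Zach's completeness proof has three parts. He gives tableaux for nine
axioms, shows that tableau provability is closed under three rules of
inference, and then invokes Segerberg's strong completeness theorems
for the axiomatic systems. All the work of constructing models is in
those theorems. He also explains (\S5) why he does not build a model
from an open branch. The relations must be indexed by truth sets, and
the truth sets are not available until the relations have been defined.
He leaves completeness without cut as an open problem.

The circle can be avoided. A branch says of each formula that it is
true at certain indices and false at certain others. We let an arrow
labelled~$\phi$ count for \emph{every} set that agrees with what the
branch says about~$\phi$. This defines a model outright, and the rule
ea is just what is needed for the usual truth lemma. For \VC, the
branch turns out to describe that model exactly, so that the six rules
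become the six conditions, up to a redirection of some arrows. This one
construction replaces all three parts of the earlier proof. It relies
on nothing beyond K\H onig's lemma, and it never uses cut.

The plan of the argument is Priest's for~\Ck, and goes back to the
Hintikka sets and systematic tableaux of \citet{Smullyan1968}. Treating
a branch as a partial valuation is familiar from \citet{Schutte1960}.
The idea of admitting all sets between a lower and an upper bound is
taken from the bi-neighbourhood semantics for non-normal modal logics
of \citet{Dalmonte2018}; see especially \citet[Proposition~3.4 of the
arXiv version]{Dalmonte2021}. Our contribution is to apply it to Zach's
calculi and to carry the construction through for~\VC.

Other cut-free calculi for these logics are known. Closest to Zach's is
the labelled sequent calculus for \CK{} of \citet{Olivetti2007}, which
has a rule similar to ea and is proved complete by syntactic cut
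elimination and derivation of the axioms. \citet{Negri2016} prove
completeness directly for a labelled calculus for \VC{} based on
comparative similarity. For further tableau systems see
\citet{Gent1992} and \citet{Ronnedal2009}.

\section{Syntax and Semantics}

Formulas are built from countably many variables and $\bot$ by means of
$\lnot$, $\land$, $\lor$, $\lif$ and the binary
operator~$\nec\phi\psi$. We abbreviate $\lnot\bot$ by~$\top$.

\begin{defn}
  A \emph{Segerberg model}, or \emph{\CK-model}, is a tuple $\langle U,
  P, R, V\rangle$. Here $U$ is a nonempty set, $P$ is a Boolean algebra
  of subsets of~$U$, $V(p) \in P$ for each variable~$p$, and $R_S$ is a
  binary relation on~$U$ for each $S \in P$. Writing $R_S[x]$ for $\{y
  \mid x \mathrel{R_S} y\}$, we require that $\{x \mid R_S[x] \subseteq
  T\} \in P$ whenever $S, T \in P$.

  The \emph{truth set} $\Prop\phi \in P$ is given by $\Prop p = V(p)$,
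  $\Prop\bot = \emptyset$, the Boolean clauses for the connectives, and
  \[
  \Prop{\nec\phi\psi} = \{x \mid R_{\Prop\phi}[x] \subseteq \Prop\psi\}.
  \]
\end{defn}

\begin{defn}
  A \emph{\VC-model} is a Segerberg model in which, for all $x \in U$
  and $S, T \in P$:
  \begin{enumerate}
  \item[(1)] $R_S[x] \subseteq S$;
  \item[(2)] if $R_S[x] \cap T \neq \emptyset$, then $R_T[x] \neq
    \emptyset$;
  \item[(3)] $R_U[x] \subseteq \{x\}$;
  \item[(4)] $x \in R_U[x]$;
  \item[(5)] $R_S[x] \cap T \subseteq R_{S \cap T}[x]$;
  \item[(6)] if $R_S[x] \cap T \neq \emptyset$, then $R_{S \cap T}[x]
    \subseteq R_S[x] \cap T$.
  \end{enumerate}
\end{defn}

Throughout, $L$ is \CK{} or~\VC. For any set of formulas~$\Gamma$,
finite or infinite, $\Gamma \vDash_L \phi$ means that $\phi$ is true at
every world of an $L$-model at which all of $\Gamma$ is true.

\section{Tableaux for \CK}

Indices are positive integers. A \emph{prefixed formula} is either $\pf
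i \phi$ or an \emph{arrow} $\pr i j \phi$. The rules of \CK{} are those
of Table~\ref{rules-CK}, and \VC{} adds those of
Table~\ref{rules-VC}.\footnote{Zach also lists two rules for the
  defined operator $\langle\phi\rangle\psi =
  \lnot\nec\phi{\lnot\psi}$. One is $\lnot\Box$ followed by~$\lnot$,
  and the other is $\lnot$ followed by~$\Box$, so omitting them does
  not change what is provable, with or without cut.} A rule applies to
a branch that contains its premises, and extends it by one branch for
each alternative. The index $k$ must always be new to the branch. In
cut and R4, the index $i$ must already occur on it.

\begin{table}[t]
  \[
  \renewcommand{\arraystretch}{1.25}
  \begin{array}{l|l|l}
    & \text{Premises} & \text{Alternatives}\\ \hline\hline
    \land & \pf i {\phi\land\psi} & \pf i \phi,\ \pf i \psi\\
    \lnot\land & \pf i {\lnot(\phi\land\psi)} &
      \pf i {\lnot\phi} \alt \pf i {\lnot\psi}\\
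    \lor & \pf i {\phi\lor\psi} & \pf i \phi \alt \pf i \psi\\
    \lnot\lor & \pf i {\lnot(\phi\lor\psi)} &
      \pf i {\lnot\phi},\ \pf i {\lnot\psi}\\
    \lif & \pf i {\phi\lif\psi} & \pf i {\lnot\phi} \alt \pf i \psi\\
    \lnot\lif & \pf i {\lnot(\phi\lif\psi)} &
      \pf i \phi,\ \pf i {\lnot\psi}\\
    \lnot & \pf i {\lnot\lnot\phi} & \pf i \phi\\
    \Box & \pf i {\nec\phi\psi},\ \pr i j \phi & \pf j \psi\\
    \lnot\Box & \pf i {\lnot\nec\phi\psi} &
      \pr i k \phi,\ \pf k {\lnot\psi}\\
    \text{ea} & \pr i j \phi &
      \pf k {\lnot\phi},\ \pf k \psi \alt
      \pf k \phi,\ \pf k {\lnot\psi} \alt \pr i j \psi\\
    \text{cut} & \text{none} & \pf i \phi \alt \pf i {\lnot\phi}\\ \hline
  \end{array}
  \]
  \caption{Rules for \CK}\label{rules-CK}
\end{table}

\begin{table}[t]
  \[
  \renewcommand{\arraystretch}{1.25}
  \begin{array}{l|l|l}
    & \text{Premises} & \text{Sole alternative}\\ \hline\hline
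    \text{R1} & \pr i j \phi & \pf j \phi\\
    \text{R2} & \pr i j \phi,\ \pf j \psi & \pr i k \psi\\
    \text{R3} & \pr i j \top,\ \pf i \phi,\ \pf j {\lnot\phi} & \pf j \phi\\
    \text{R4} & \text{none} & \pr i i \top\\
    \text{R5} & \pr i j \phi,\ \pf j \psi & \pr i j {\phi\land\psi}\\
    \text{R6} & \pr i j \phi,\ \pf j \psi,\ \pr i l {\phi\land\psi} &
      \pr i l \phi,\ \pf l \psi\\ \hline
  \end{array}
  \]
  \caption{Additional rules for \VC}\label{rules-VC}
\end{table}

\begin{defn}
  An \emph{$L$-tableau} for a nonempty set of formulas~$\Delta$ is a
  finite tree which starts with an \emph{assumption} $\pf 1 \delta$,
  $\delta \in \Delta$, and grows by adding assumptions to branches and
  applying rules of~$L$. A set of prefixed formulas is \emph{closed} if
  it contains some $\pf i \bot$ or some pair $\pf i \phi$, $\pf i
  {\lnot\phi}$, and is \emph{open} otherwise. A tableau is closed if
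  all its branches are. We write $\Gamma \vdash_L \phi$ if $\Gamma \cup
  \{\lnot\phi\}$ has a closed $L$-tableau.
\end{defn}

\begin{defn}
  A set $H$ of prefixed formulas is \emph{$L$-complete} if, for every
  instance of a rule of $L$ other than cut whose premises are in~$H$
  (for R4: whose index occurs in~$H$), it includes one of the
  alternatives, for some value of~$k$.
\end{defn}

The first lemma is standard.

\begin{lem}\label{branch}
  If $\Delta \neq \emptyset$ has no closed cut-free $L$-tableau, then
  some open $L$-complete set~$H$ contains $\pf 1 \delta$ for all
  $\delta \in \Delta$.
\end{lem}

\begin{proof}
  A \emph{task} is an assumption, or an instance of a rule other than
  cut with $k$ left unspecified. List the tasks so that each occurs
  infinitely often.\footnote{Only here is countability used. If there
    are $\kappa > \omega$ variables, take the ordinals below $\kappa$
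    as indices and list the tasks in order type~$\kappa$, each
    unboundedly often. Starting from the set of assumptions, carry them
    out in turn, taking unions at limits. At each step keep an
    alternative such that no finite subset of the resulting set can be
    continued to a closed cut-free tableau. There is one, since
    otherwise the closed tableaux for the alternatives could be joined
    below the rule, after renaming their new indices.} Let $T_0$
  consist of one assumption, and obtain $T_{n+1}$ by carrying out the
  $n$th task on every branch of $T_n$ to which it applies. Each $T_n$
  has finitely many branches, at least one of them open, and each open
  branch of $T_{n+1}$ extends an open branch of~$T_n$. By K\H onig's
  lemma there are open branches $B_n$ of~$T_n$ with $B_0 \subseteq B_1
  \subseteq \cdots$. Their union~$H$ is open. A task that applies
  to~$H$ applies to $B_n$ for all large~$n$, and so is eventually
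  carried out.
\end{proof}

Now fix a nonempty, open, \CK-complete set~$H$, and let $U$ be the set
of indices occurring in it.

\begin{defn}\label{model}
  A formula $\phi$ \emph{fits} a set $S \subseteq U$ if, for all~$i$,
  \[
  \pf i \phi \in H \text{ implies } i \in S,
  \qquad\text{and}\qquad
  \pf i {\lnot\phi} \in H \text{ implies } i \notin S.
  \]
  Let $M = \langle U, \wp(U), R, V\rangle$, where $V(p) = \{i \mid \pf
  i p \in H\}$ and
  \[
  i \mathrel{R_S} j \quad\text{iff}\quad
  \pr i j \phi \in H \text{ for some $\phi$ that fits } S.
  \]
\end{defn}

The definition does not mention truth. Since every set is a
proposition, $M$ is a Segerberg model.

\begin{lem}\label{truth}
  For every formula~$\theta$, with truth sets taken in~$M$:
  \begin{enumerate}
  \item[(a)] $\theta$ fits $\Prop\theta$;
  \item[(b)] $i \mathrel{R_{\Prop\theta}} j$ iff $\pr i j \theta \in H$.
  \end{enumerate}
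\end{lem}

\begin{proof}
  First, (a) for $\theta$ implies (b) for~$\theta$. From right to left
  this is the definition of~$R$. Conversely, suppose $\pr i j \phi \in
  H$ for some $\phi$ that fits~$\Prop\theta$. By ea, $H$ includes one
  of
  \[
  \{\pf k {\lnot\phi},\ \pf k \theta\}, \qquad
  \{\pf k \phi,\ \pf k {\lnot\theta}\}, \qquad
  \{\pr i j \theta\}.
  \]
  As both $\phi$ and $\theta$ fit $\Prop\theta$, either of the first
  two would put $k$ both inside and outside that set. So $\pr i j
  \theta \in H$.

  We now prove (a) by induction on~$\theta$.
  \begin{enumerate}
  \item For variables and $\bot$, use the definition of $V$ and the
    openness of~$H$.
  \item $\theta$ is $\lnot\phi$. If $\pf i {\lnot\phi} \in H$, then $i
    \notin \Prop\phi$ by induction hypothesis. If $\pf i
    {\lnot\lnot\phi} \in H$, then $\pf i \phi \in H$, so $i \in
    \Prop\phi$.
  \item $\theta$ is $\phi\land\psi$, $\phi\lor\psi$ or $\phi\lif\psi$.
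    If $\pf i \theta$ or $\pf i {\lnot\theta}$ is in~$H$, so is one
    alternative of the corresponding rule. Its formulas are true at~$i$
    by induction hypothesis, and they tautologically imply the premise.
  \item $\theta$ is $\nec\phi\psi$. By induction hypothesis we have (b)
    for~$\phi$ and (a) for~$\psi$. If $\pf i \theta \in H$ and $i
    \mathrel{R_{\Prop\phi}} j$, then $\pr i j \phi \in H$, so $\pf j
    \psi \in H$ by~$\Box$, and $j \in \Prop\psi$. Hence $i \in
    \Prop\theta$. If $\pf i {\lnot\theta} \in H$, then $\lnot\Box$
    gives a $k$ with $\pr i k \phi$ and $\pf k {\lnot\psi}$ in~$H$. So
    $k \in R_{\Prop\phi}[i] \setminus \Prop\psi$, and $i \notin
    \Prop\theta$. \qedhere
  \end{enumerate}
\end{proof}

These two lemmas already give completeness for~\CK. We state it
together with the result for \VC{} in Theorem~\ref{main}.

\section{The System \VC}

\begin{lem}\label{VC}
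  If $H$ is also \VC-complete, there is a \VC-model on~$U$ in which
  every formula has the same truth set as in~$M$.
\end{lem}

\begin{proof}
  Let $i \in U$ and let $\theta$ be any formula. By R4, $\pr i i \top
  \in H$. Since $\Prop\top = \Prop{\theta\lor\lnot\theta}$,
  Lemma~\ref{truth}(b) gives $\pr i i {\theta\lor\lnot\theta} \in H$.
  By R1 and $\lor$, one of $\pf i \theta$ and $\pf i {\lnot\theta}$ is
  in~$H$. So Lemma~\ref{truth} sharpens to
  \[
  i \in \Prop\theta \ \text{ iff }\ \pf i \theta \in H,
  \qquad\qquad
  j \in R_{\Prop\theta}[i] \ \text{ iff }\ \pr i j \theta \in H.
  \]
  Let $P'$ be the Boolean algebra of all truth sets in~$M$. Take $S =
  \Prop\phi$ and $T = \Prop\psi$, so that $S \cap T =
  \Prop{\phi\land\psi}$, and recall that $U = \Prop\top$. By the two
  equivalences, closure of $H$ under R1, R2, R4, R5, R6 says precisely
  that $R$ satisfies (1), (2), (4), (5), (6) for $S, T \in P'$.

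  In place of (3) we get something weaker. If $j \in R_U[i]$, then R3
  and openness exclude $i \in \Prop\phi$, $j \in \Prop{\lnot\phi}$. As
  $\phi$ is arbitrary, $i$ and $j$ belong to the same members of~$P'$.
  So we redirect to~$i$ any arrow from $i$ to such a~$j$. For $S \in
  P'$, put
  \[
  R'_S[i] = \pi_i(R_S[i]), \qquad\text{where}\quad
  \pi_i(j) = \begin{cases} i & \text{if } j \in R_U[i],\\
    j & \text{otherwise.}\end{cases}
  \]
  For $T \in P'$ we have $\pi_i(j) \in T$ iff $j \in T$, and therefore
  \[
  R'_S[i] \subseteq T \ \text{ iff }\ R_S[i] \subseteq T,
  \qquad\qquad
  R'_S[i] \cap T = \pi_i(R_S[i] \cap T).
  \]
  By the first of these, $\{i \mid R'_{\Prop\phi}[i] \subseteq
  \Prop\psi\} = \Prop{\nec\phi\psi} \in P'$. Thus $\langle U, P', R',
  V\rangle$ is a Segerberg model, and by induction it has the same
  truth sets as~$M$. The first fact also transfers (1) to~$R'$. The
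  second transfers (2), (5) and~(6), since taking images preserves
  inclusion, emptiness and nonemptiness. Finally, $i \in R_U[i]$ gives
  $R'_U[i] = \{i\}$, which is (3) and~(4).
\end{proof}

\begin{thm}\label{main}
  Let $L$ be \CK{} or~\VC. For any set of formulas $\Gamma$ and any
  formula~$\phi$, the following are equivalent:
  \begin{enumerate}
  \item[(i)] $\Gamma \vDash_L \phi$;
  \item[(ii)] $\Gamma \cup \{\lnot\phi\}$ has a closed $L$-tableau
    without cut;
  \item[(iii)] $\Gamma \vdash_L \phi$.
  \end{enumerate}
\end{thm}

\begin{proof}
  Put $\Delta = \Gamma \cup \{\lnot\phi\}$. If (ii) fails, take $H$
  from Lemma~\ref{branch}. By Lemma~\ref{truth}(a), all of $\Delta$ is
  true at world~$1$ of the Segerberg model~$M$. If $L$ is \VC,
  Lemma~\ref{VC} turns $M$ into a \VC-model with the same property. So
  (i) implies~(ii), and (ii) trivially implies~(iii).

  That (iii) implies (i) is the usual soundness argument. Suppose
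  $\Delta$ is true at a world~$x$ of an $L$-model. Say that a map $f$
  from the indices of a branch to worlds \emph{satisfies} the branch if
  $f(1) = x$, $f(i) \in \Prop\theta$ for each $\pf i \theta$ on it, and
  $f(i) \mathrel{R_{\Prop\theta}} f(j)$ for each $\pr i j \theta$ on
  it. The initial branch is satisfied, and adding assumptions preserves
  this. When a rule is applied to a satisfied branch, one of the
  resulting branches is satisfied. In the notation of the tables:
  \begin{enumerate}
  \item For the propositional rules, cut and $\Box$, this is immediate
    from the truth conditions. For $\lnot\Box$, let $f(k)$ be a world
    in $R_{\Prop\phi}[f(i)] \setminus \Prop\psi$.
  \item For ea, the third alternative is satisfied if $\Prop\phi =
    \Prop\psi$. Otherwise let $f(k)$ be a world at which $\phi$ and
    $\psi$ differ, and one of the first two is satisfied.
  \item For R1, R4, R5, R6, apply the condition with the same number at
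    $f(i)$, with $S = \Prop\phi$ and $T = \Prop\psi$. For R2, condition
    (2) provides a value $f(k) \in R_T[f(i)]$. The premises of R3 are
    never satisfied, since (3) would give $f(i) = f(j)$.
  \end{enumerate}
  Hence every $L$-tableau for $\Delta$ has a satisfied branch, and such
  a branch is open.
\end{proof}

\section{Cut and Analyticity}

Theorem~\ref{main} answers Zach's question about cut for \CK{}
and~\VC, but the answer means different things in the two cases. In
\VC, cut is a derived rule, as the first lines of the proof of
Lemma~\ref{VC} suggest. Introduce $\pr i i \top$ by R4 and apply ea
with the formula $\theta\lor\lnot\theta$. The first alternative
contains $\pf k {\lnot\lnot\bot}$ and closes by~$\lnot$. The second
contains $\pf k {\lnot(\theta\lor\lnot\theta)}$ and closes
by~$\lnot\lor$. On the third, R1 and $\lor$ produce the branches $\pf i
\theta$ and $\pf i {\lnot\theta}$. So dropping cut does not make this
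calculus analytic. \citet{Benzmuller2009} study the same phenomenon in
higher-order logic under the name of cut-simulation.

For \CK{} we do get an analytic calculus. Zach suggests replacing ea
and $\Box$ by a single rule ea$'$, with premises $\pf i
{\nec\psi\theta}$ and $\pr i j \phi$, a new index~$k$, and alternatives
\[
\pf k {\lnot\phi},\ \pf k \psi \alt \pf k \phi,\ \pf k {\lnot\psi}
\alt \pf j \theta.
\]
If cut is also dropped, a tableau contains only subformulas of its
assumptions and their negations.

\begin{prop}
  The propositional rules together with $\lnot\Box$ and
  \textup{ea$'$} are sound and strongly complete for Segerberg models.
\end{prop}

\begin{proof}
  The rule ea$'$ is sound because it is ea followed by~$\Box$. For
  completeness, obtain $H$ for these rules as in Lemma~\ref{branch},
  and define $M$ as before. The induction for Lemma~\ref{truth}(a) used
  ea and $\Box$ only for unnegated conditionals. So let $\pf i
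  {\nec\psi\theta} \in H$ and $i \mathrel{R_{\Prop\psi}} j$. Then $\pr
  i j \phi \in H$ for some $\phi$ that fits $\Prop\psi$, and $\psi$
  fits $\Prop\psi$ by induction hypothesis. This excludes the first two
  alternatives of ea$'$. Hence $\pf j \theta \in H$, and $j \in
  \Prop\theta$.
\end{proof}

\section{Conclusion}

A model with proposition-indexed relations can be defined from an open
branch before any truth sets are known, by letting each arrow serve all
the sets that its label fits. This gives the completeness of Zach's
calculi without a detour through axiomatic systems, and without cut.
For \VC, the argument depends on the branch deciding every formula at
every index, and thus on the unrestricted rule~ea. It does not provide
an analytic calculus for \VC, and it does not address the completeness
of Zach's weaker system~\Vc, which has R1--R6 but neither ea nor cut.

\end{document}
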